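# Near-optimal fitting of latent tree models to an arbitrary affinity matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent tree model, the affinity between two observed variables is the product of the edge affinities on the path between them. Spectral neighbor joining recovers the tree from an estimate of the affinity matrix, provided that every edge is bounded away from degeneracy and the estimation error is small. We give a guarantee that needs neither condition. For every fixed $1\le p<\infty$, a randomized polynomial-time algorithm takes an arbitrary $m\times m$ matrix of affinities and returns a latent tree model whose entrywise $\ell_p$ error is within a factor $(\log m)^{O(1)}$ of the best possible. The optimum ranges over all topologies and all edge affinities in $[0,1]$. The case $p=2$ is least squares. Consequently, a single algorithm recovers every clan and every quartet of every tree at a noise level that is optimal for that feature, in these norms, up to a polylogarithmic factor.

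**Keywords:** latent tree models, phylogenetics, least squares, model misspecification, ultrametrics, approximation algorithms

## 1 Introduction

Many methods for learning a latent tree start from a matrix of pairwise affinities between the observed variables. Examples are correlations in Gaussian and Ising models, and determinants of transition matrices in the general Markov model. These affinities multiply along paths, so each edge of the tree gives a rank-one block of the matrix.

Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger [14] built spectral neighbor joining (SNJ) on this fact. They proved that SNJ returns the true topology if all edge affinities lie in an interval $(\delta,\xi)$ with $0<\delta<\xi<1$, and the estimation error is below a threshold depending on $m,\delta,\xi$. One very short edge, one very long edge or one corrupted entry can void this guarantee. It is therefore natural to ask for a tree that explains the matrix nearly as well as any other tree, whatever the matrix may be. Two lines of work bear on this question.

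The first is numerical taxonomy, which fits a tree metric to a table of distances [6]. The problem is NP-hard in $\ell_1$ and $\ell_2$ [11]. Constant-factor approximations are known in $\ell_\infty$ [1] and $\ell_1$ [9], and Ailon and Charikar [2] obtained the factor $O((\log m\log\log m)^{1/p})$ in $\ell_p$. These results do not transfer to affinities by taking logarithms. Changing a small affinity from $\eta$ to $\eta^2$ is an error of less than $\eta$, yet it changes the distance by $\log(1/\eta)$. The distance objective can thus be dominated by the least informative entries.

The second line learns a model without identifying its topology. Binary latent trees can be learned in total variation from polynomially many samples of the model [10, 8]. For trees without hidden nodes, Chow–Liu++ [5] fits arbitrary correlations within a constant factor in $\ell_\infty$. For latent trees and finite $p$, we know of no earlier polynomial-time algorithm with a subpolynomial approximation ratio.

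**Our contribution.** Theorem 4.1 gives a polylogarithmic ratio for every finite $p$. The output is a valid model, with all edge affinities in $[0,1]$. The ratio does not depend on the depth or diameter of the tree, or on the range of the entries. Corollary 4.1 deduces an instance-wise analogue of the recovery guarantee of [14], and Corollary 4.2 treats correlations of either sign.

The algorithm, described in Section 3, uses several known tools:

- the reduction from trees to ultrametrics by fixing a root [1];
- the linear program of [2];
- local fits guided by a maximum spanning tree, as in [7, 5];
- heavy-tailed random scaling, as in priority and precision sampling [12, 3].

The difficulty is that the reduction of [1] needs the affinities of all nodes to the root. For distant nodes these are far below the noise level, so no row of the input supplies them. The main new step constructs a usable substitute from overlapping local fits.

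## 2 Problem setup

Consider a tree with terminal nodes $[m]$, $m\ge3$, and an affinity in $[0,1]$ on each edge. Its *affinity matrix* $R$ has $R_{xy}$ equal to the product of the affinities on the path from $x$ to $y$, and $R_{xx}=1$. Let $\mathcal R_m$ be the set of all such matrices. Edges of affinity $0$ and $1$ let us represent forests, nodes of high degree and observed internal nodes on bifurcating trees. When all affinities are positive, we view the tree as a continuous metric space with $R_{xy}=e^{-\operatorname{dist}(x,y)}$, and write $[x,y]$ for the path between two points.

The input is a symmetric matrix $\hat R$ with unit diagonal and entries in $(0,1]$. Zero entries can be replaced by any $\eta>0$, which perturbs the input by at most $m^2\eta$. Fix $1\le p<\infty$ and put

$$\|A\|_p=\Big(\sum_{x,y}|A_{xy}|^p\Big)^{1/p},\qquad \mathrm{OPT}_p=\min_{R\in\mathcal R_m}\|\hat R-R\|_p .$$

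The task is to find a tree and edge affinities whose error is close to $\mathrm{OPT}_p$. Arithmetic on real numbers has unit cost.

We write $A\lesssim B$ if $A\le C_p(\log m)^{c}B$, where $C_p$ depends only on $p$ and $c$ is an absolute constant. Throughout,

$$L=12\ln(32m)(1+\ln m).$$

## 3 The fitting algorithm

Sections 3.1 and 3.2 solve the problem when the affinities to a root are prescribed. Section 3.3 explains how to choose them. We work with scales $s_x\ge1$, drawn in Section 3.3, and with the scaled input

$$N_{xy}=s_xs_y\hat R_{xy}.$$

### 3.1 Affinity matrices and ultrametric matrices

A symmetric nonnegative matrix $U$ is *ultrametric* if $U_{xy}\ge\min\{U_{xz},U_{zy}\}$ for all $x,y,z$, not necessarily distinct. This property is preserved if we set to zero all entries between a subset and its complement.

A positive ultrametric matrix defines a tree $\mathcal T(U)$. Its points are the pairs $(x,t)$ with *level* $0<t\le U_{xx}$, where $(x,t)$ and $(y,t)$ are identified when $t\le U_{xy}$. The segment between levels $t$ and $t'$ has length $\frac12|\ln(t/t')|$. The affinity between $(x,t)$ and $(y,t')$ is therefore

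$$\frac{\min\{t,t',U_{xy}\}}{\sqrt{tt'}}. \tag{1}$$

**Lemma 3.1.** *Let $u$ be a positive vector.*

*(i) If $U$ is positive and ultrametric with $U_{xx}=s_x^2/u_x^2$, then $u_xu_yU_{xy}/(s_xs_y)$ is an affinity matrix.*

*(ii) Let $G_{xy}=s_xs_ye^{-\operatorname{dist}(x,y)}$ on a metric tree, and let $u_x$ be proportional to $s_xe^{-\operatorname{dist}(x,o)}$ for some point $o$. Then $G_{xy}/(u_xu_y)$ is ultrametric.*

*Proof.* For (i), place $x$ at $(x,U_{xx})$ and use (1). In (ii), the matrix is proportional to $e^{2\operatorname{dist}(o,[x,y])}$, and $[x,y]\subseteq[x,z]\cup[z,y]$. ∎

### 3.2 Background: fitting with a known root

For a given $u$, Lemma 3.1 leaves a weighted ultrametric fitting problem. The next lemma is essentially due to Ailon and Charikar [2]. A short version of their argument is given in Appendix A.

**Lemma 3.2.** *There is a polynomial-time procedure $\mathrm{Fit}(V,u)$ that, for $V\subseteq[m]$ and a positive vector $u$ on $V$, returns a positive ultrametric matrix $\hat U$ with diagonal $s_x^2/u_x^2$. For every ultrametric $W$ with the same diagonal,*

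$$\sum_{x,y\in V}|u_xu_y\hat U_{xy}-N_{xy}|^p\lesssim\sum_{x,y\in V}|u_xu_yW_{xy}-N_{xy}|^p .$$

### 3.3 Finding the affinities to the root

After random scaling, the signal at each point of a tree is dominated, up to a polylogarithmic factor, by a single terminal node. That node is a good root for the surrounding region. We fit a tree around every potential root, and then chain these fits together.

**Step 1: scaling.** Draw $\zeta_x$ independently and uniformly from $(0,1)$, and set $s_x^p=\min\{1/\zeta_x,m\}$. Let $F$ be the maximum spanning tree of $[m]$ with weights $N$. All ties are broken by a fixed order.

**Step 2: local fits.** For each $a\in[m]$, root $F$ at $a$. If $x\neq a$ has parent $v$, say that $a$ *sees* the directed edge $(v,x)$ when $N_{xa}\ge N_{xv}/50$.

Let $V_a$ consist of $a$ and all $x$ whose directed parent edge is seen by $a$ and by at most $200^pL$ roots in total. The *representative* $\rho_a(x)$ of a node $x\in[m]$ is its nearest ancestor in $V_a$, possibly $x$ itself. Compute

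$$\hat U^a=\mathrm{Fit}(V_a,u),\qquad u_y=N_{ya}.$$

**Step 3: blocks.** The *pivot* of $y\in V_a$ is the node $b\in V_a$ with the largest $N_{ba}$ among those satisfying $N_{ba}\hat U^a_{yb}\ge5$. If there is none, $y$ is a *resident*.

- The nodes with pivot $b$ form a block $B$, of level $\kappa_B=5/N_{ba}$.
- Each resident $y$ forms its own block $B$, of level $\kappa_B=\hat U^a_{yy}$.

Every other node joins the block of its representative. For $x\in B$ and $x'\in B'$, define

$$\bar U^a_{xx'}=\min\{\hat U^a_{\rho_a(x)\rho_a(x')},\ \kappa_B,\ \kappa_{B'}\}.$$

**Step 4: walks.** A node $x$ walks from a root $a$ as follows. If its block at $a$ has a pivot $b$, it moves to the root $b$. The walk fails if it would revisit a root. It stops when the block $B$ of $x$ has a resident $y$, and then it *succeeds* if

$$x=y\quad\text{and}\quad\sum_{x'\in B\setminus\{y\}}N_{x'y}^p\le N_{ya}^p . \tag{2}$$

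Otherwise it fails. For a successful walk, set $P(a,x)=N_{xa}$ at the last root. At each earlier move from $a$ to $b$, set

$$P(a,x)=\theta_{ax}P(b,x),\qquad \theta_{ax}=\min\{N_{ab}\bar U^b_{xa},\ 1/5\}. \tag{3}$$

**Step 5: assembly.** Let $r$ be a centroid of $F$, that is, a node whose removal leaves components of at most half the size. Every unassigned node walks from $r$. The successful nodes are assigned to a *cluster* $X$, on which we run $\mathrm{Fit}(X,P(r,\cdot))$.

Repeat this step for the nodes of each component of $F-r$, using its centroid and keeping the results of Steps 1–3 fixed. Nodes that are never assigned become singleton clusters. Lemma 3.1(i) gives a tree for each cluster. Join these trees by edges of affinity $0$, and return the resulting model, with affinity matrix $\tilde R$.

The algorithm calls Fit at most $2m$ times, so it runs in polynomial time. We will use the following properties of the blocks, proved in Appendix A.

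**Lemma 3.3.** *A block $B$ with pivot $b$ contains $b$, we have $b\ne a$, and $N_{ya}\le N_{ba}$ for all $y\in B\cap V_a$. For every block, $\kappa_B\le5/N_{ya}$ for all $y\in B\cap V_a$. Within a block, $\bar U^a=\kappa_B$. Between two different blocks, $\bar U^a_{xx'}$ is constant and equals $\hat U^a_{\rho_a(x)\rho_a(x')}$.*

## 4 Analysis

Section 4.1 states the guarantee and its implications. Section 4.2 proves it from four auxiliary lemmas, whose proofs are in Appendix B.

### 4.1 Approximation guarantee

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every $1\le p<\infty$ and every input $\hat R$, the algorithm returns $\tilde R\in\mathcal R_m$ which, with probability at least $1/2$, satisfies*

$$\|\hat R-\tilde R\|_p\le\alpha\cdot\mathrm{OPT}_p,\qquad \alpha=C_p(\log m)^{2+c_0/p}. \tag{4}$$

Keeping the best of $k$ independent runs reduces the failure probability to $2^{-k}$.

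The first implication concerns topology. Let $\mathcal P$ be any property of bifurcating trees. Examples are being a given tree, displaying a given quartet, or having a given *clan*, meaning a set of terminal nodes cut off by one edge. Suppose $R$ comes from a tree with property $\mathcal P$. Let $\varrho(R,\mathcal P)$ be the $\ell_p$ distance from $R$ to the affinity matrices of trees without it.

**Corollary 4.1.** *Whenever (4) holds, the output tree has every property $\mathcal P$ for which*

$$\|\hat R-R\|_p<\frac{\varrho(R,\mathcal P)}{\alpha+1}.$$

*No method can always decide $\mathcal P$ correctly if errors larger than $\varrho(R,\mathcal P)/2$ are allowed.*

*Proof.* By the triangle inequality, $\|\tilde R-R\|_p\le(\alpha+1)\|\hat R-R\|_p$. For the converse, take as input the midpoint of $R$ and a nearest model without $\mathcal P$, perturbed slightly if it has zero entries. ∎

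The second implication covers Gaussian and Ising latent trees, whose edge correlations may be negative.

**Corollary 4.2.** *A polylogarithmic approximation also holds when edge affinities range over $[-1,1]$ and the input has nonzero entries in $[-1,1]$.*

*Proof.* A signed model has the form $\sigma_x\sigma_yR_{xy}$ with $\sigma\in\{\pm1\}^m$ and $R\in\mathcal R_m$. Take an optimal one, with error $\epsilon$. Applying Theorem 4.1 to the entrywise absolute value $|\hat R|$ gives $\tilde R$ within $\alpha\epsilon$ of $|\hat R|$, and hence within $(\alpha+1)\epsilon$ of $R$.

Give weight $\tilde R_{xy}^p$ to the equation $\sigma_x\sigma_y=\operatorname{sign}\hat R_{xy}$. Where the optimal $\sigma$ violates an equation, $R_{xy}$ is at most the error of the optimal model on that entry. So its violated weight is at most $((\alpha+2)\epsilon)^p$. The minimum violated weight of a system of two-variable equations over $\{\pm1\}$ can be approximated within $O(\log m)$ in polynomial time [13]. With the resulting signs, the error is at most $\alpha\epsilon+O(\log m)^{1/p}(\alpha+2)\epsilon$. ∎

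### 4.2 Proof of the guarantee

Fix $R\in\mathcal R_m$ on a bifurcating tree $\mathcal T$ with all edge affinities in $(0,1)$. Such matrices are dense in $\mathcal R_m$. It therefore suffices to prove (4) with $\|\hat R-R\|_p$ in place of $\mathrm{OPT}_p$. For $z\in\mathcal T$, put

$$G^\circ_{xy}=s_xs_yR_{xy},\qquad f_x(z)=s_xe^{-\operatorname{dist}(x,z)},\qquad H(z)=\max_xf_x(z).$$

**Lemma 4.1.** *With probability at least $1/2$, we have $\|N-G^\circ\|_p^p\lesssim\|\hat R-R\|_p^p$ and*

$$\sum_xf_x(z)^p\le L\,H(z)^p\qquad\text{for all }z\in\mathcal T. \tag{5}$$

We assume this event from now on. The rest of the proof is deterministic. The next lemma shows that $F$ describes the coarse geometry of $\mathcal T$ once a cheap set of edges is removed.

**Lemma 4.2.** *There is a forest $F_0\subseteq F$ with the following properties. Let $G$ equal $G^\circ$ within components of $F_0$ and $0$ between them. Put $E=N-G$ and $\mathcal E=\|E\|_p^p$.*

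*(a) $\mathcal E\lesssim L^p\|N-G^\circ\|_p^p$.*

*(b) Let $x\ne v$, and let $Y$ be the set of $y$ whose $F$-path from $x$ contains $v$. Then*

$$\max_{y\in Y}G_{xy}\le2G_{xv},\qquad\sum_{y\in Y}G_{xy}^p\le2^pL\,G_{xv}^p .$$

*(c) Let $x\neq a$ lie in the component of $a$, and let $v$ be its parent when $F$ is rooted at $a$. If $x\in V_a$, then $|E_{xa}|\le G_{xa}/10$ and $G_{xv}\le100\,G_{xa}$. If $x\notin V_a$, then $G_{xv}\ge25\,G_{xa}$.*

Applying (b) twice shows that, for every edge $e$ of $F$,

$$\sum_{x,y\text{ on opposite sides of }e}G_{xy}^p\lesssim G_e^p. \tag{6}$$

We write $\mathcal E_x=\sum_y|E_{xy}|^p$ for the error in row $x$. To measure the accuracy of a local fit on all of $[m]$, define

$$\Delta^a_{xx'}=\begin{cases}|\bar U^a_{xx'}G_{xa}G_{x'a}-G_{xx'}|&\text{if }x,x'\text{ are in different blocks at }a,\\ (\bar U^a_{xx'}G_{xa}G_{x'a}-G_{xx'})_+&\text{otherwise, including }x=x',\end{cases}$$

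and $\mu_{ax}=\sum_{x'}(\bar U^a_{xx'}G_{x'a})^p$. The quantity $\mu_{ax}$ depends on $x$ only through its block. It measures how much an error in the affinity between $x$ and $a$ is amplified.

**Lemma 4.3.**

*(a) $\sum_{a,x,x'}(\Delta^a_{xx'})^p\lesssim\mathcal E$.*

*(b) There is $1\le L_1\lesssim1$ such that $\sum_{a,x}G_{xa}^p(\mu_{ax}-L_1)_+\lesssim\mathcal E$.*

*(c) A resident block at $a$ contains no node of the component of $a$, except possibly its resident.*

The last lemma controls one move of a walk.

**Lemma 4.4.** *Some of the blocks with pivots can be declared exceptional so that the following holds. For $x$ in a block at $a$ with pivot $b$, let $\psi_{ax}=G_{xa}$ if the block is exceptional, and $\psi_{ax}=|G_{xa}-\theta_{ax}G_{xb}|$ otherwise. Then $\sum_{a,x}\psi_{ax}^p\lesssim\mathcal E$.*

*Proof of Theorem 4.1.* There are four steps:

1. Sum the local errors over all walks.
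2. Bound the affinity lost between clusters.
3. Build, for each cluster, a tree whose affinities to the root are given by $P(r,\cdot)$.
4. Prune this tree and bound its error.

**Step 1.** If a walk of $x$ stops in a resident block at $a$, set $\psi_{ax}=|E_{xa}|$ on success and $\psi_{ax}=G_{xa}$ on failure. In both cases $\psi_{ax}^p\lesssim\mathcal E_x$. Indeed, suppose the walk fails and $G_{xa}>0$. By Lemma 4.3(c), $x$ is the resident and the rest of its block lies in other components. The failure of (2) then gives $G_{xa}^p\lesssim N_{xa}^p<\mathcal E_x$.

Each node makes at most $1+\log_2m$ walks, and a walk visits each root at most once. Summing over all visits $(a,x)$ of all walks, Lemmas 4.3(b) and 4.4 give

$$\sum_{\text{visits}}\Big(\psi_{ax}^p+G_{xa}^p(\mu_{ax}-L_1)_+\Big)\lesssim\mathcal E. \tag{7}$$

**Step 2.** Whenever the block of $x$ at $a$ has pivot $b$, we have $G_{xa}\le\psi_{ax}+G_{xb}/5$. On the roots of a failed walk, the map $a\mapsto b$ is at most two-to-one. Hence the vector $g=(G_{xa})$ indexed by these roots satisfies $\|g\|_p\le\|\psi\|_p+\frac25\|g\|_p$. With (7), this gives

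$$\sum_{\text{visits of failed walks}}G_{xa}^p(1+\mu_{ax})\lesssim\mathcal E. \tag{8}$$

Let $x,y$ lie in different clusters. Up to exchanging $x$ and $y$, one of three cases occurs.

- *From some centroid, $y$ succeeds, $x$ fails, and their walks first enter different blocks at a root $a$.* Then $G_{xy}\le\Delta^a_{xy}+\bar U^a_{xy}G_{xa}G_{ya}$. These pairs are covered by Lemma 4.3(a) and (8).
- *From some centroid, $y$ succeeds and both walks stop in the resident block $B$ of $y$ at a root $a$.* If $y$ is in the component of $a$, then $G_{xy}=0$ by Lemma 4.3(c). Otherwise $N_{ya}=|E_{ya}|$, and (2) gives $\sum_{x\in B\setminus\{y\}}G_{xy}^p\lesssim\mathcal E_y$.
- *Both fail from the centroid $r$ of the last subtree containing both.* Then $r$ is on their $F$-path, and we may assume $x\ne r$. By Lemma 4.2(b), the sum of $G_{xy}^p$ over such $y$ is $\lesssim G_{xr}^p$. This is covered by (8).

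Therefore

$$\sum_{x,y\text{ in different clusters}}G_{xy}^p\lesssim\mathcal E. \tag{9}$$

**Step 3.** Fix a cluster $X$ with centroid $r$. For every distinct initial segment $(r,\dots,a)$ of the walks of its members, take a copy of $\mathcal T(\hat U^a)$. The *port* of a block $B$ is the point $(y,\kappa_B)$, for any $y\in B\cap V_a$. Place each $x\in X$ at the port of its final block.

We attach the copy for $(r,\dots,a,b)$ to the copy for $(r,\dots,a)$ as follows. In $\mathcal T(\hat U^b)$, take the point of level $t_0=1/(5N_{ab})$ on the line leading to the port of the block containing $a$. If $t_0$ exceeds the level of that port, prolong the line by a new segment. Identify this point with the port of the block $B$ of $b$ in the copy of $\mathcal T(\hat U^a)$. The result is a metric tree.

We claim that if the walk of $x$ passes through a block $B$ at $a$, then in this tree

$$s_xe^{-\operatorname{dist}(x,\text{ port of }B)}=\sqrt{\kappa_B}\,P(a,x). \tag{10}$$

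At the last root, both sides equal $s_x$. Going back from $b$ to $a$, Eq. (1) shows that the left side divided by the square root of the block level is multiplied by

$$\frac{\min\{t_0,\bar U^b_{xa}\}}{\sqrt{t_0\kappa_B}}=\theta_{ax}.$$

So (10) follows from (3) by induction.

By (1) and (10), two nodes whose walks first enter different blocks at $a$ have scaled affinity

$$N'_{xy}=\bar U^a_{xy}P(a,x)P(a,y).$$

Also, $s_xe^{-\operatorname{dist}(x,o)}$ is proportional to $P(r,x)$ for a point $o$ of sufficiently low level in the first copy. By Lemma 3.1(ii), $W_{xy}=N'_{xy}/(P(r,x)P(r,y))$, with $N'_{xx}=s_x^2$, is an admissible competitor for $\mathrm{Fit}(X,P(r,\cdot))$.

**Step 4.** A *branch* $S$ is specified by one copy, with root $a$, and one of its blocks. It consists of the members of $X$ that pass through both. Write $g_S=(G_{xa})_{x\in S}$. The branches in the next copy, if there is one, partition $S$. We call them its children.

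Working from the last copies to the first, define vectors $\hat g_S$. In a resident block, let $\hat g_S(x)=N_{xa}$. Otherwise let $\hat g_S(x)=\theta_{ax}\hat g_{S'}(x)$, where $S'$ is the child containing $x$. If $\|\hat g_S-g_S\|_p>\|g_S\|_p$, replace $\hat g_S$ by $0$, and set to zero all entries of $N'$ and $W$ between $S$ and $X\setminus S$.

The matrix $W$ remains admissible. For $x,y$ in different branches $S,S''$ of one copy, we now have $N'_{xy}=\bar U^a_{xy}\hat g_S(x)\hat g_{S''}(y)$. The errors $e_S=\|\hat g_S-g_S\|_p$ satisfy

$$e_S\le\|g_S\|_p,\qquad e_S\le\Big(\sum_{x\in S}\psi_{ax}^p\Big)^{1/p}+\frac15\Big(\sum_{S'\text{ child of }S}e_{S'}^p\Big)^{1/p}.$$

For an exceptional block, the second inequality follows from the first. Summing over all branches of all clusters, Minkowski's inequality and (7) give $\sum_Se_S^p\lesssim\mathcal E$.

Let $\mu_S$ be the common value of $\mu_{ax}$ on $S$. Since $\|\hat g_S\|_p\le2\|g_S\|_p$ and $\bar U^a$ is constant between blocks,

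$$\sum_X\sum_{x,y\in X}|N'_{xy}-G_{xy}|^p\lesssim\sum_{a,x,y}(\Delta^a_{xy})^p+\sum_Se_S^p\mu_S .$$

Moreover $e_S^p\mu_S\le L_1e_S^p+\|g_S\|_p^p(\mu_S-L_1)_+$. The right side is thus $\lesssim\mathcal E$, by Lemma 4.3(a) and (7).

Combine this with Lemma 3.2 inside the clusters and with (9) between them. Since $s_x\ge1$, Lemmas 4.2(a) and 4.1 give

$$\|\tilde R-\hat R\|_p^p\le\sum_{x,y}|s_xs_y\tilde R_{xy}-N_{xy}|^p\lesssim\mathcal E\lesssim L^p\|\hat R-R\|_p^p .$$

Taking $p$-th roots proves (4). ∎

## 5 Comparison with the guarantees for NJ and SNJ

Atteson's guarantee for neighbor joining (NJ) [4] and the SNJ guarantee of [14] are governed by the worst edges of the tree. The edge-by-edge guarantee for NJ [15] still requires accurate estimates of all distances, including the largest. In Corollary 4.1, each clan or quartet has its own threshold on the affinity scale, within a factor $(\alpha+1)/2$ of the best possible. Beyond these thresholds, Theorem 4.1 still controls the fit.

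The result does not contain the guarantee of [14]. That guarantee measures error in the spectral norm, which can be smaller than the Frobenius norm by a factor $\sqrt m$. Whether Theorem 4.1 holds in the spectral norm is left open. We have not optimized the exponent $c_0$, and we make no claim about performance in simulations.

## Appendix A. Proofs of the lemmas of Section 3

*Proof of Lemma 3.2.* Assume $|V|\ge2$. Let $t_1<\dots<t_K$ be the distinct off-diagonal values of $N_{xy}/(u_xu_y)$. Round each off-diagonal entry of $W$ to the nearest $t_k$. This map is monotone, and it at most doubles each error. The result is described by nested partitions, with $z^k_{xy}=1$ if the entry is below $t_k$ and $z^k_{xy}=0$ otherwise.

The cost of a pair decreases up to its target value and increases after it. So the cost has the form

$$\sum_k\big(\beta^k_{xy}z^k_{xy}+\gamma^k_{xy}(1-z^k_{xy})\big),\qquad\beta,\gamma\ge0.$$

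Minimize the total over $[0,1]$-valued pseudometrics $0=z^1\le z^2\le\dots\le z^K$. This is a linear program. Let $\Lambda$ be its value and put $\Lambda_x=\Lambda/m+\sum_{y,k}\beta^k_{xy}z^k_{xy}$, so that $\sum_x\Lambda_x\le3\Lambda$.

Start from the trivial partition and process $k=2,\dots,K$ by region growing [13]. While a part $C$ has two points at $z^k$-distance above $1/2$, choose one of them whose ball of radius $1/4$ holds at most half of $C$. Let $B_t\subseteq C$ be its ball of radius $t$, and put

$$\partial(t)=\sum_{x\in B_t,\ y\in C\setminus B_t}\ \sum_{j\ge k}\beta^j_{xy},\qquad v(t)=\frac\Lambda m+\int_0^t\partial .$$

A pair is cut for a set of radii of length at most $z^k_{xy}$, and $z^k_{xy}\le z^j_{xy}$ for $j\ge k$. Hence $v(t)\le\sum_{x\in B_t}\Lambda_x$ and $v(t)\le2\Lambda$. It follows that some $t\le1/4$ has $\partial(t)\le4\ln(2m)\,v(t)$. Split off this ball.

Each point is split off at most $\log_2m$ times, so the $\beta$-terms cost $O(\log^2m)\Lambda$. Pairs left together at step $k$ have $z^k_{xy}\le1/2$, so the $\gamma$-terms cost at most $2\Lambda$.

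Let $U^0_{xy}$ be the largest $t_k$ at which $x,y$ are together. Return the matrix with the prescribed diagonal and off-diagonal entries $\min\{U^0_{xy},s_x^2/u_x^2,s_y^2/u_y^2\}$. It is positive and ultrametric. Taking this minimum moves no entry further from $W$, so the bound follows by the triangle inequality. ∎

*Proof of Lemma 3.3.* Write $u_y=N_{ya}$ and $\hat U=\hat U^a$. Let $b$ be the pivot of $y_0$, and let $A=\{y\in V_a:\hat U_{yb}\ge5/u_b\}$. This set contains $y_0$ and $b$, and all entries of $\hat U$ on it are at least $5/u_b$.

If some $y\in A$ had $\hat U_{yb'}\ge5/u_{b'}$ for a node $b'$ ranked above $b$, then so would $y_0$, by the ultrametric inequality. Hence $A=B\cap V_a$. Taking $b'=y$ shows that $u_y\le u_b$ on $A$. Also $b\ne a$, since $u_a\hat U_{ya}\le u_a\hat U_{aa}=1$.

For a resident, $u_y\hat U_{yy}<5$ by definition. Finally, the ultrametric inequality shows that entries between two different blocks are constant and at most the level of either block. ∎

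## Appendix B. Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* We have $\mathbb E s_x^p=1+\ln m$, and $N-G^\circ$ has zero diagonal. By Markov's inequality, the first assertion holds with probability at least $3/4$.

Let $q$ be a probability vector on a subset of $[m]$, and let $\ell=3\ln(32m)$. The entries with $q_x\ge1/(2m)$ carry at least half the mass. For each of them, $\Pr(s_x^pq_x\ge1/\ell)=\min\{1,\ell q_x\}$. So $Q=\max_xs_x^pq_x$ is at least $1/\ell$, except with probability $e^{-\ell/2}$.

Put $Z_x=\min\{s_x^pq_x,1/\ell\}$. By the Chernoff bound, $\sum_xZ_x\le2(1+\ln m)$, except with probability $e^{-\ell/3}$. On both events,

$$\sum_xs_x^pq_x\le\ell Q\sum_xZ_x\le LQ/2 .$$

As $z$ moves along an edge of $\mathcal T$, the numbers $e^{-p\operatorname{dist}(x,z)}$ for $x$ on one side remain proportional to a fixed vector $q$. There are at most $4m$ sides. A union bound gives (5) with probability at least $3/4$. ∎

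*Proof of Lemma 4.2.* Define $\gamma>1$ by $\gamma^{2(2^pL+1)}=2$, and define $\tau$ by $\gamma=(1+\tau)/(1-\tau)$. Then $1/\tau\le C_pL$.

Call a pair $e$ *corrupt* if $|N_e-G^\circ_e|>\tau G^\circ_e$. Replace the corrupt entries of $N$ by those of $G^\circ$, and let $F'$ be the maximum spanning tree of the result. By the cycle property of maximum spanning trees,

$$G^\circ_{xy}\le\gamma\,G^\circ_e\qquad\text{for every edge }e\text{ on the }F'\text{-path from }x\text{ to }y. \tag{11}$$

We also use that $f_x(z)f_y(z)\le G^\circ_{xy}$, with equality for $z\in[x,y]$.

**Geometry of $F'$.** Let $ab$ be an edge of $F'$ and let $z\in[a,b]$. If $w$ is on the side of $b$ in $F'$, then $f_a(z)f_w(z)\le G^\circ_{aw}\le\gamma f_a(z)f_b(z)$. The other side is symmetric, so

$$H(z)\le\gamma\max\{f_a(z),f_b(z)\}. \tag{12}$$

Let $v$ be an interior node of the $F'$-path from $x$ to $y$, and let $z$ be the median of $x,y,v$ in $\mathcal T$. We claim that

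$$H(z)\le2f_v(z). \tag{13}$$

For $z'\in(z,v]$, call a terminal node $w$ *far* if $z'\in[z,w]$, and *near* otherwise. Then $v$ is far and $x,y$ are near. The $F'$-path therefore has an edge $ab$ from near to far before $v$, and an edge $b'a'$ from far to near after $v$. Both $[a,b]$ and $[b',a']$ contain $z'$.

By (11), $G^\circ_{aa'}\le\gamma G^\circ_{b'a'}$, so $f_a(z')\le\gamma f_{b'}(z')$. Let $\phi(z')$ be the maximum of $f_w(z)$ over far nodes $w$. With (12), we obtain

$$\gamma^{-2}H(z')\le\phi(z')\,e^{\operatorname{dist}(z,z')}\le H(z').$$

The function $\phi$ is a nonincreasing step function ending at $f_v(z)$. Since $H$ is continuous, the $j$-th value of $\phi$ is at least $\gamma^{-2j}H(z)$. Distinct values come from distinct nodes, and by (5) at most $2^pL$ nodes have $f_w(z)\ge H(z)/2$. By the choice of $\gamma$, there are at most $2^pL$ values, and the last is at least $H(z)/2$. This proves (13).

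Now fix $x\ne v$, and let $Y$ be the set of $y$ whose $F'$-path from $x$ contains $v$. For $y\in Y\setminus\{v\}$, let $z_y\in[x,v]$ be the median of $x,y,v$. By (13),

$$G^\circ_{xy}=f_x(z_y)f_y(z_y)\le2G^\circ_{xv}.$$

If $Y\ne\{v\}$, let $z$ be the point $z_y$ closest to $x$. It lies on $[x,y]$ for all $y\in Y$, so (5) and (13) give

$$\sum_{y\in Y}(G^\circ_{xy})^p=f_x(z)^p\sum_{y\in Y}f_y(z)^p\le2^pL\,(G^\circ_{xv})^p.$$

Thus (b), and hence (6), hold for $F'$ and $G^\circ$. They then hold for $F$ and $G$ whenever $F_0\subseteq F\cap F'$.

**First pruning.** Replace the corrupt entries one at a time. Changing one entry $e$ changes the maximum spanning tree by at most one exchange. In that exchange, both pairs involved have current weight at most $\max\{N_e,G^\circ_e\}\le(1+1/\tau)|N_e-G^\circ_e|$. Hence

$$\sum_{e\in F'\setminus F}(G^\circ_e)^p\lesssim L^p\|N-G^\circ\|_p^p .$$

Let $G^1$ equal $G^\circ$ within components of $F\cap F'$ and $0$ between them. By (6) for $F'$, we have $\|N-G^1\|_p^p\lesssim L^p\|N-G^\circ\|_p^p$.

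**Second pruning.** For each ordered pair $(x,a)$ with $|N_{xa}-G^1_{xa}|>G^1_{xa}/10$, consider the first edge $xv$ of the $F$-path from $x$ to $a$. Delete it if $N_{xv}\le50\max\{N_{xa},G^1_{xa}\}$. In that case $N_{xv}\le550\,|N_{xa}-G^1_{xa}|$.

Let $F_0$ be what remains of $F\cap F'$. The deleted edges satisfy $\sum_e(G^1_e)^p\lesssim\|N-G^1\|_p^p$. So (6) for $G^1$ proves (a).

To prove (c), let $xv\in F_0$. Taking $a=v$ in the deletion rule shows that $|E_{xv}|\le G_{xv}/10$. Any root $a$ that sees $(v,x)$ has $|N_{xa}-G^1_{xa}|\le G^1_{xa}/10$, and thus $G^1_{xa}\ge G^1_{xv}/100$. By (b) for $G^1$, there are at most $200^pL$ such roots.

So $x\in V_a$ exactly when $a$ sees $(v,x)$, and the first half of (c) follows. If $a$ does not see $(v,x)$, then either $G_{xa}<N_{xv}/50$ or $G_{xa}\le N_{xa}/0.9$. In both cases $G_{xa}\le G_{xv}/25$. ∎

*Proof of Lemma 4.3.* Fix $a$ and root $F$ at $a$. Let $K$ be the component of $a$ in $F_0$, and let $V'=V_a\cap K$. Write $u_y=N_{ya}$, and omit the index $a$ from $\rho,\hat U,\bar U,\Delta$.

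By Lemma 3.1(ii), $U_{xx'}=G_{xx'}/(G_{xa}G_{x'a})$ is ultrametric on $K$. Its row $a$ is constant and equal to its smallest entry, $1/s_a^2$. For $y\in V'$, put $\epsilon_y=|E_{ya}|/G_{ya}\le1/10$. By Lemma 4.2(c), the neighbors of $a$ in $F_0$ belong to $V_a$. So $a$ represents no other node of $K$.

**Four estimates.** First, Lemma 4.2(b) gives

$$\sum_{x:\,\rho(x)=y}G_{xa}^p\lesssim u_y^p\qquad(y\in V'). \tag{14}$$

Second,

$$\sum_{y'\in V'\setminus\{y\}}G_{yy'}^p\lesssim G_{ya}^p\qquad(y\in V'\setminus\{a\}). \tag{15}$$

Nodes $y'$ that are not descendants of $y$ are reached through its parent $v$. They contribute $\lesssim G_{yv}^p\le(100\,G_{ya})^p$. A descendant $y'$ with parent $v'$ has $G_{yy'}\le2G_{y'v'}\le200\,G_{y'a}$, and the sum of $G_{y'a}^p$ over descendants is $\lesssim G_{ya}^p$.

Third,

$$U_{xy}\ge10/u_y\qquad(x\in K,\ y=\rho(x)\ne x). \tag{16}$$

Each node $w\ne y$ on the $F$-path from $x$ to $y$ is outside $V_a$. If $v$ is its parent, Lemma 4.2(c) and (b) give $U_{wv}\ge25/G_{va}\ge25/(2G_{ya})\ge10/u_y$. The ultrametric inequality yields (16). In this situation $\hat U_{yy}=U_{yy}(G_{ya}/u_y)^2>5/u_y$, so $y$ is not a resident. This proves (c).

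Fourth,

$$\sum_{x,x'\notin K:\ \rho(x)\ne\rho(x')}G_{xx'}^p\lesssim\mathcal E_a. \tag{17}$$

For a nonzero term, the path from $x$ to $x'$ lies in $F_0$ and contains the parent edge $e$ of some $y\in V_a\setminus K$. For this edge, $G_e\le2N_e\le100\,N_{ya}=100\,|E_{ya}|$. Now apply (6).

**The fit on $V_a$.** Let $W$ have the diagonal of $\hat U$. Off the diagonal, set $W_{yy'}=\min\{U_{yy'},\hat U_{yy},\hat U_{y'y'}\}$ on $V'$, and $0$ elsewhere. This matrix is ultrametric. Since $U_{yy'}\le U_{yy}\le(1+\epsilon_y)^2\hat U_{yy}$, both $u_yu_{y'}W_{yy'}$ and $u_yu_{y'}U_{yy'}$ differ from $G_{yy'}$ by $O(\epsilon_y+\epsilon_{y'})G_{yy'}$ on $V'$. By (15) and $\epsilon_a=0$, the $p$-th powers of these off-diagonal differences sum to $\lesssim\mathcal E_a$.

Define $\mathcal D_{yy'}=(u_yu_{y'}|\hat U_{yy'}-U_{yy'}|)^p$ for distinct $y,y'\in V'$. Lemma 3.2 and (17) give

$$\sum_{y\ne y'\in V'}\mathcal D_{yy'}\lesssim\mathcal E_a+\sum_{y,y'\in V_a}|E_{yy'}|^p .$$

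If distinct $y,y'$ lie in $V_a$, then the parent edge of one of them is an end edge of their $F$-path. By the definition of $V_a$, a fixed pair therefore lies in at most $2\cdot200^pL$ of the sets $V_a$. Hence

$$\sum_a\sum_{y\ne y'\in V'}\mathcal D_{yy'}\lesssim\mathcal E. \tag{18}$$

**Part (a).** A pair with a node outside $K$ has $\Delta_{xx'}=0$ or is covered by (17). Let $x,x'\in K$ have representatives $y,y'$, and put $\kappa=10/\max\{u_y,u_{y'}\}$. By (16) and Lemma 3.3,

$$\min\{U_{xx'},\kappa\}=\min\{U_{yy'},\kappa\},\qquad\bar U_{xx'}\le\kappa/2 .$$

We sum $\Delta_{xx'}^p$ over all pairs with given representatives, using (14).

- *Same block, $y\ne y'$.* Here $(\bar U_{xx'}-U_{xx'})_+\le|\hat U_{yy'}-U_{yy'}|$, so the sum is $\lesssim\mathcal D_{yy'}$.
- *$y=y'$.* Here $U_{yy}\ge(1-2\epsilon_y)\bar U_{xx'}$, so $(\bar U_{xx'}-U_{xx'})_+\le10\epsilon_y/u_y$. The sum is $\lesssim|E_{ya}|^p$.
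- *Different blocks, with $U_{yy'}<\kappa$ or $a\in\{y,y'\}$.* Here $U_{xx'}=U_{yy'}$ and $\bar U_{xx'}=\hat U_{yy'}$, so the sum is $\lesssim\mathcal D_{yy'}$.
- *Different blocks, otherwise.* Here $\Delta_{xx'}\le G_{xx'}$ and $\mathcal D_{yy'}\ge(5\min\{u_y,u_{y'}\})^p$. If neither of $y,y'$ is an ancestor of the other, the paths from $x$ to $x'$ cross both of their parent edges. If $y$ is an ancestor of $y'$, they cross the parent edge of $y'$, and $G_{y'a}\le2G_{ya}$. By (6) and Lemma 4.2(c), the sum is $\lesssim\min\{u_y,u_{y'}\}^p\le\mathcal D_{yy'}$.

Together with (18), this proves (a).

**Part (b).** Let $x\in K$ and $y=\rho(x)$. By (14) and Lemma 3.3,

$$\mu_{ax}\lesssim\sum_{y'\in V'}(\bar U_{yy'}u_{y'})^p\lesssim1+\sum_{y'\ne y}\min\{U_{yy'}u_{y'},5\}^p+u_y^{-p}\sum_{y'\ne y}\mathcal D_{yy'} .$$

For $y\ne a$, the middle sum is $\lesssim1$ by (15). For $y=a$, if the sum is nonempty, choose $y_0\in V'\setminus\{a\}$. The term $y'=y_0$ is at most $5^p$, and the others are handled by $U_{ay'}\le U_{y_0y'}$ and (15).

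So for a suitable $L_1\lesssim1$, we have $(\mu_{ax}-L_1)_+\lesssim u_y^{-p}\sum_{y'}\mathcal D_{yy'}$. Multiply by $G_{xa}^p$ and apply (14) and (18). ∎

*Proof of Lemma 4.4.* Let $B$ be a block at $a$ with pivot $b$. We define three types of exceptional blocks, each excluding the earlier types. For each type, we show that $\sum_{x\in B}G_{xa}^p$, summed over all such blocks and all roots, is $\lesssim\mathcal E$.

**Type 1: $\mu_{ab}>2L_1$.** The bound follows from Lemma 4.3(b). For all other blocks, $\kappa_B^p\sum_{x\in B}G_{xa}^p\le\mu_{ab}\le 2L_1$, and so

$$\sum_{x\in B}G_{xa}^p\lesssim N_{ab}^p. \tag{19}$$

**Type 2: $G_{ab}=0$.** Here $N_{ab}=|E_{ab}|$, and (19) applies. For all remaining blocks, $\epsilon=|E_{ab}|/G_{ab}\le1/10$.

**Type 3: the block $B'$ that contains $a$ at the root $b$ has a pivot $w$ with $N_{wb}>25N_{ab}$.** By (19), it suffices to bound the sum of $G_{ab}^p$ over these pairs $(a,b)$. If $B'$ is of type 1 or 2, this sum is part of one already bounded. Otherwise $|E_{wb}|\le G_{wb}/10$, so

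$$G_{wb}\ge20\,G_{ab},\qquad\Delta^b_{aw}\ge4.5\,G_{ab}-G_{aw}.$$

If $G_{aw}\le3G_{ab}$, then $G_{ab}\le\Delta^b_{aw}$.

If $G_{aw}>3G_{ab}$, let $y=\rho_a(w)$. Since $w\neq a$, we have $y\ne a$, and Lemma 4.2 gives $N_{ya}\ge0.45\,G_{aw}>N_{ab}$. By Lemma 3.3, $w\notin B$ and $\bar U^a_{bw}\le5/N_{ya}$. Hence

$$\Delta^a_{bw}\ge20\,G_{ab}-\frac{5}{0.45}\,G_{ab}\ge G_{ab}.$$

Each term of Lemma 4.3(a) is used a bounded number of times, which settles type 3.

**Other blocks.** Let $x\in B$. We may assume that $x$ is in the component of $a$ and $b$, since otherwise $\psi_{ax}=0$. Put

$$g=G_{xa},\qquad h=G_{xb}/5,\qquad g'=N_{ab}\bar U^b_{xa}G_{xb},$$

so that $\theta_{ax}G_{xb}=\min\{g',h\}$. The definitions of $\Delta^a_{xb}$ and $\Delta^b_{xa}$ give

$$g-h\le\Delta^a_{xb}+2\epsilon g,\qquad g'-g\le2\Delta^b_{xa}+\epsilon g .$$

It remains to bound $g-g'$ when $g'<h$. Let $B'$ again be the block containing $a$ at the root $b$.

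- If $x\notin B'$, then $\Delta^b_{xa}$ is an absolute difference, so $g-g'\le2\Delta^b_{xa}+\epsilon g$.
- If $x\in B'$ and $B'$ has a pivot, then $\bar U^b_{xa}\ge1/(5N_{ab})$ because $B$ is not of type 3. So $g'\ge h$.
- If $x\in B'$ and $B'$ has a resident, then by Lemma 4.3(c) that resident is $a$ and $x=a$. So $g'=g\,G_{ab}/N_{ab}$ and $g-g'\le2\epsilon g$.

In every case,

$$\psi_{ax}\le\Delta^a_{xb}+2\Delta^b_{xa}+2\epsilon G_{xa}.$$

By (19), $\sum_{x\in B}(\epsilon G_{xa})^p\lesssim|E_{ab}|^p$. The pair $(a,x)$ determines $b$, so summing over $a,x$ and applying Lemma 4.3(a) completes the proof. ∎
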